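\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{sub}}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Lin}{L_{\mathrm{Info}}}
\newcommand{\lin}{\ell_{\mathrm{Info}}}
\newcommand{\Lsub}{L^{\mu}_{\mathrm{sub}}}
\newcommand{\lsub}{\ell^{\mu}_{\mathrm{sub}}}

\title{A Short Proof of the Coupon Collector Bound\\ for Instance Discriminative Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive self-supervised learning works well with many negative samples.
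Nozawa and Sato explained this with a lower bound on the InfoNCE loss in which the supervised loss keeps its weight as the number of negatives grows.
Their argument passes through an auxiliary inequality obtained by a case analysis.
We prove their bound directly, with the same constants, from one application of Jensen's inequality, the expansion of a square, and a variance identity.
This also repairs the original argument, since we show that the auxiliary inequality is false.
The proof covers temperature $t=1$, at which the theorem is stated, and more generally every $t\ge1/2$.
A counterexample shows that the bound does not extend to all temperatures.
\end{abstract}

\section{Introduction}

Instance discriminative methods such as \texttt{SimCLR} \citep{Chen2020} train a feature extractor with the InfoNCE loss \citep{Oord2018}.
The task is to recognize a second view of an input among $K$ negative samples.
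\citet{Arora2019} related losses of this kind to downstream classification, but their guarantee deteriorates once the negatives are likely to include the class of the input.

\citet{Nozawa2021} gave a bound that avoids this deterioration.
It weights the supervised loss by the probability that the sampled classes cover all classes, as in the coupon collector's problem.
The delicate part is the positive sample.
Because it comes from the same input as the anchor, averaging it gives the mean feature of that \emph{input}, whereas the supervised loss involves the mean feature of the \emph{class}.

\paragraph{Contributions.}
In Section~\ref{sec:existing}, we review the original argument and show that its exchange of these two means is invalid.
In Section~\ref{sec:proof}, we prove the theorem in three short steps without making the exchange.
The proof uses no auxiliary lemma and no case distinction, and it does not depend on Section~\ref{sec:existing}.

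\section{InfoNCE Loss and Mean Classifier}

We use the setting of \citet{Nozawa2021}.
Let $\rho$ be a distribution on a finite set $\Cc$ of latent classes, $\mathcal D_c$ the distribution of inputs of class $c$, and $\mathcal A$ a distribution of data augmentations.
A feature extractor $f$ maps inputs to unit vectors in $\R^h$.
Fix $K\ge1$ and a temperature $t>0$.

\begin{definition}[Data Generation and Self-supervised Loss]
Draw classes $\Gamma=(c,c_1^-,\dots,c_K^-)\sim\rho^{K+1}$.
Given $\Gamma$, independently draw $x\sim\mathcal D_c$, $x_k^-\sim\mathcal D_{c_k^-}$, and $a,a^+,a_k^-\sim\mathcal A$ for $k=1,\dots,K$.
Put $z=f(a(x))$, $z^+=f(a^+(x))$, and $z_k^-=f(a_k^-(x_k^-))$.
The loss $\Lin(f)$ is the expectation of
\[
\lin(z;z^+,z_1^-,\dots,z_K^-)=\ln\Big(1+\sum_{k=1}^K e^{z\cdot(z_k^--z^+)/t}\Big).
\]
\end{definition}

Let $\Cs$ be the set of classes occurring in $\Gamma$, and let $\Col=\#\{k:c_k^-=c\}$ count the collisions.
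The coupon collector probability is $\upsilon_{K+1}=\mathbb P(\Cs=\Cc)$.
The mean features of an input and of a class are
\[
\mu(x)=\E_{a\sim\mathcal A}f(a(x)),\qquad \mu_c=\E_{x\sim\mathcal D_c}\,\mu(x).
\]

\begin{definition}[Sub-class Loss of Mean Classifier]
For each possible value $T$ of $\Cs$, let
\[
\lsub(z,c,T)=\ln\sum_{j\in T}e^{z\cdot(\mu_j-\mu_c)/t},
\qquad
\Lsub(f,T)=\E\big[\lsub(z,c,T)\mid\Cs=T\big].
\]
\end{definition}

\citet{Nozawa2021} take $\rho$ to be uniform when defining $\upsilon_{K+1}$.
By symmetry, $c$ is then uniform on $T$ given $\Cs=T$.
Thus $\Lsub(f,T)$ is the cross-entropy loss of the mean classifier on the balanced task with label set $T$, and $T=\Cc$ gives the full supervised loss.
We allow any $\rho$.

\begin{definition}[Score Deviation and Gap Term]
\begin{equation}\label{eq:gap}
\delta=\frac{z\cdot(\mu(x)-\mu_c)}{t},
\qquad
d(f)=\frac1t\,\E\big[\mu(x)\cdot(\mu_c-\mu(x))\big]=-\E\,\delta .
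\end{equation}
\end{definition}
The last equality holds because $\E[z\mid\Gamma,x]=\mu(x)$.

\section{Existing Analysis}\label{sec:existing}

\subsection{Original Argument}

The argument of \citet[Section 3.2, Appendices D.1 and D.3]{Nozawa2021} starts with two applications of Jensen's inequality, which replace $z^+$ by $\mu(x)$ and $z_k^-$ by $\mu_{c_k^-}$.
A separate case analysis is then used to assert
\begin{equation}\label{eq:exchange}
\E\,\lin\big(z;\mu(x),\mu_{c_1^-},\dots,\mu_{c_K^-}\big)
\ \ge\
\E\,\lin\big(z;\mu_c,\mu_{c_1^-},\dots,\mu_{c_K^-}\big)+d(f).
\end{equation}
Next, the expectation is split according to whether $\Cs=\Cc$.
Finally, each part is bounded in two ways, by deleting repeated classes and by keeping only the collisions, and the two bounds are averaged.

\subsection{Failure of Eq.~(\ref{eq:exchange})}

The case analysis shows that the difference of the two losses in \eqref{eq:exchange} is at least $0$ when $\delta\le0$, and at least $-\delta$ when $\delta>0$.
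Taking expectations gives $-\E\max\{\delta,0\}$.
This is strictly smaller than $d(f)$ whenever $\delta$ is negative with positive probability.
No other argument can recover \eqref{eq:exchange}.

\begin{proposition}[Counterexample to Exchange of Means]\label{prop:exchange}
Inequality \eqref{eq:exchange} fails for an instance with $t=1$, $K=1$, and two equally likely classes.
\end{proposition}
We give the instance in Appendix~\ref{app:exchange}.

\section{Direct Proof of the Lower Bound}\label{sec:proof}

We leave $\mu(x)$ in the loss and prove a pointwise bound whose remainder is a multiple of $\delta-\delta^2/2$.
The remainder can have either sign.
Its expectation is nonnegative because the mean of $\delta$ is a variance, which controls the second moment of $\delta$.

\subsection{Lower Bound}

At $t=1$, the following is the main theorem of \citet[Section 4.1]{Nozawa2021}.
The range $t\ge1/2$ also includes the temperature used in their experiments.
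A term whose probability weight is zero is read as zero.

\begin{theorem}[Lower Bound of Nozawa and Sato]\label{thm:main}
Let $t\ge1/2$ and $K\ge1$. Every feature extractor $f$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\Lin(f)\ge\frac12\Big\{&\upsilon_{K+1}\,\E\big[\Lsub(f,\Cc)\mid\Cs=\Cc\big]\\
&+(1-\upsilon_{K+1})\,\E\big[\Lsub(f,\Cs)\mid\Cs\ne\Cc\big]
+\E\ln(\Col+1)\Big\}+d(f).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
m=\Col+1,\qquad S=\sum_{j\in\Cs\setminus\{c\}}e^{z\cdot(\mu_j-\mu_c)/t}.
\]
Since $\lsub(z,c,\Cs)=\ln(1+S)$, the expression in braces equals $\E\ln\big(m(1+S)\big)$ by the law of total expectation.

\medskip\noindent\textbf{Step 1. Average the positive and negative features.}
The loss $\lin$ is convex in $(z^+,z_1^-,\dots,z_K^-)$.
Given $(\Gamma,x,z)$, this tuple has mean $(\mu(x),\mu_{c_1^-},\dots,\mu_{c_K^-})$.
Among the negatives, the class $c$ occurs $m-1$ times and every other class of $\Cs$ occurs at least once.
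Jensen's inequality and \eqref{eq:gap} therefore give
\begin{equation}\label{eq:jensen}
\Lin(f)\ \ge\ \E\ln\big(1+e^{-\delta}(m-1+S)\big)\ =\ \E\ln\big(e^{\delta}+m-1+S\big)+d(f).
\end{equation}

\medskip\noindent\textbf{Step 2. Expand a square.}
Let $w=\exp\big((\delta-\delta^2/2)/m\big)$.
Then $w\le e^{1/2}<2$, and $e^\delta+m-1\ge me^{\delta/m}\ge mw$ by the AM--GM inequality. Hence
\[
(e^\delta+m-1+S)^2\ \ge\ (mw+S)^2\ \ge\ mw\,(mw+2S)\ \ge\ mw^2(1+S).
\]
Substituting this into \eqref{eq:jensen} yields
\begin{equation}\label{eq:remainder}
\Lin(f)\ \ge\ \frac12\,\E\ln\big(m(1+S)\big)+d(f)+\E\,\frac{\delta-\delta^2/2}{m}.
\end{equation}

\medskip\noindent\textbf{Step 3. Drop the remainder.}
Given $\Gamma$, the vector $\mu(x)-\mu_c$ has mean zero.
Using also $\|z\|=1$, we get
\begin{equation}\label{eq:moment}
\E[\delta\mid\Gamma]
=\frac1t\,\E\big[\mu(x)\cdot(\mu(x)-\mu_c)\mid\Gamma\big]
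=\frac1t\,\E\big[\|\mu(x)-\mu_c\|^2\mid\Gamma\big]
\ge t\,\E[\delta^2\mid\Gamma].
\end{equation}
As $t\ge1/2$ and $m$ is a function of $\Gamma$, the last term of \eqref{eq:remainder} is nonnegative.
\end{proof}

\subsection{The Bound does not Hold at Every Temperature}

\citet{Nozawa2021} carry out their analysis at $t=1$ and add in a footnote that the temperature can be arbitrary.
In fact, some restriction on $t$ is necessary.

\begin{proposition}[Counterexample at Low Temperature]\label{prop:temperature}
There is an instance with uniform $\rho$ and $K=1$ for which \eqref{eq:main} fails at $t=10^{-7}$.
\end{proposition}
We give the instance in Appendix~\ref{app:temperature}.

\begin{remark}[Valid bound at low temperature]
Inequalities \eqref{eq:remainder} and \eqref{eq:moment} hold for every $t>0$.
For $t<1/2$, \eqref{eq:moment} gives $\E[\delta-\delta^2/2\mid\Gamma]\ge(1-\frac1{2t})\E[\delta\mid\Gamma]$.
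The right side is nonpositive and $m\ge1$, so the last term of \eqref{eq:remainder} is at least $(1-\frac1{2t})\E\,\delta$.
Thus \eqref{eq:main} holds for $t<1/2$ with $d(f)/(2t)$ in place of $d(f)$.
\end{remark}

\begin{remark}[Two encoders]
Another footnote of \citet{Nozawa2021} allows $z^+$ and $z_k^-$ to come from a second encoder $g$.
The Jensen step then produces the means of $g$, and the gap term is $-\E\,\delta$ computed with those means.
Inequality \eqref{eq:remainder} still holds, but \eqref{eq:main} can fail.
Take $t=K=1$, one class, no augmentation, $f(x)$ uniform on $\{\pm e_1,\dots,\pm e_h\}$, and $g=-f$.
The right side of \eqref{eq:main} is $1+\frac12\ln2>1.34$, while the loss tends to $\ln(1+e)<1.32$ as $h\to\infty$.
\end{remark}

\section{Related Work}

\subsection{Bounds with Conditionally Independent Positives}

The latent class model, the mean classifier, and the use of Jensen's inequality in Step 1 come from \citet{Arora2019}.
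\citet{Ash2022} also use the coupon collector's problem to study the number of negatives.
\citet{Bao2022} bound the difference between the contrastive and supervised losses from both sides.
In the main setting of these papers, the positive is independent of the anchor given the class.
Jensen's inequality then produces $\mu_c$ directly, and $\delta$ does not appear.

\subsection{Bounds with Augmented Positives}

The statement of Theorem~\ref{thm:main} and the adaptation of Step 1 to augmentations are due to \citet{Nozawa2021}.
When $\delta=0$, Step 2 reduces to $(m+S)^2\ge m(1+S)$, which is their averaging argument.
What we add is the factor $w$ and its control by \eqref{eq:moment}.
A bound on a second moment by a multiple of the mean is known in learning theory as a Bernstein condition \citep{Bartlett2006}.

Later analyses account for the dependence between the two views with other error terms.
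\citet{Wang2022} use the square root of the within-class feature variance, and \citet{Cui2025} use distances between augmented views.
\citet{Wang2026} exchange the two means by Lipschitz continuity.
In our notation at $t=1$, that exchange costs $\E\|\mu(x)-\mu_c\|$.
The gap term allows only $\E\|\mu(x)-\mu_c\|^2$, which is of smaller order when the deviations are small, so the exchange does not give \eqref{eq:main}.
We know of no earlier argument for \eqref{eq:main} other than the original one.

\section{Conclusion}

We proved the lower bound of \citet{Nozawa2021} from Jensen's inequality, one square, and one variance identity.
The proof keeps the original gap term and removes the invalid exchange of means.

\paragraph{Limitations}
We did not determine the lowest temperature at which \eqref{eq:main} always holds, or how it depends on $K$.
We also did not examine the other statements of \citet{Nozawa2021} that rely on \eqref{eq:exchange}.

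\appendix

\section{Proofs}

We describe each counterexample by assigning to each of finitely many inputs $x_i$ a distribution $P_i$ of its augmented feature on the unit sphere.
Any such assignment can be realized.
Let the input space consist of pairs $(i,u)$ with $u$ a unit vector, let $x_i$ be any pair with first coordinate $i$, and let $i$ determine the class.
Put $f(i,u)=u$, and let a random augmentation send $(i,u)$ to $(i,v_i)$ with $v_i\sim P_i$.
Since $K=1$ below, we write $c^-$ and $z^-$ for $c_1^-$ and $z_1^-$.

\subsection{Proof of Proposition~\ref{prop:exchange}}\label{app:exchange}

\begin{proof}
For $t=K=1$, the left side of \eqref{eq:exchange} minus the right side is
\[
G=\E\ln\frac{e^{z\cdot\mu(x)}+e^{z\cdot\mu_{c^-}}}{e^{z\cdot\mu_c}+e^{z\cdot\mu_{c^-}}}.
\]
Let class $1$ have two equally likely inputs $x_1,x_2$.
The feature of $x_1$ is $\pm e_1$ with probability $\frac12\pm\varepsilon$, and that of $x_2$ is $\pm e_2$ with probability $\frac12$ each.
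Class $2$ has the constant feature $e_1$. Then
\[
\mu(x_1)=2\varepsilon e_1,\qquad \mu(x_2)=0,\qquad \mu_1=\varepsilon e_1,\qquad \mu_2=e_1.
\]
The integrand of $G$ vanishes unless $x=x_1$, an event of probability $1/4$.
Summing over $z=se_1$ and the two values of $c^-$, we obtain
\begin{align*}
G&=\frac18\sum_{s=\pm1}\Big(\frac12+s\varepsilon\Big)
\Big[\ln\frac{e^{s\varepsilon}+1}{2}+\ln\frac{e^{2s\varepsilon}+e^s}{e^{s\varepsilon}+e^s}\Big]\\
&=\frac{\varepsilon}{16}\sum_{s=\pm1}s\Big[\frac12+\frac1{1+e^s}\Big]+O(\varepsilon^2)
=-\frac{\varepsilon}{16}\cdot\frac{e-1}{e+1}+O(\varepsilon^2).
\end{align*}
Thus $G<0$ for all sufficiently small $\varepsilon>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:temperature}}\label{app:temperature}

\begin{proof}
Take $N=2000$ equally likely classes, $t=10^{-7}$, and features in $\R^2\times\R^N$. Let
\[
p_1=(0.2,\,0.4),\qquad p_2=(0.1,\,0.3),\qquad q=(1,\,0),
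\]
so that $p_i\cdot q=\|p_i\|^2$ for $i=1,2$.
Class $1$ has two equally likely inputs $x_1,x_2$.
The feature of $x_i$ is $\big(p_i,\sqrt{1-\|p_i\|^2}\,\xi\big)$, with $\xi$ uniform on $\{\pm e_1,\dots,\pm e_N\}$.
Every other class has the constant feature $(q,0)$.

We first bound the loss from above.
We always have $\lin\le\ln2+2/t$, and $\lin\le\ln2$ whenever $z\cdot z^+\ge z\cdot z^-$.
The latter condition holds if $c\ne1$, because then $z\cdot z^+=1$.
It also holds if $c=1$, $c^-\ne1$, and the vectors $\xi,\xi^+$ of the two views are not opposite, because then $z\cdot z^+\ge\|p_i\|^2=z\cdot z^-$.
The remaining event has probability at most $\frac1N\big(\frac1N+\frac1{2N}\big)$. Therefore
\[
\Lin(f)\le\ln2+\frac{3}{N^2t}=\ln2+7.5<8.2.
\]

We now bound the right side of \eqref{eq:main} from below.
We have $\mu(x_i)=(p_i,0)$ and $\mu_1=((0.15,\,0.35),0)$, so $\|\mu(x_i)-\mu_1\|^2=0.005$.
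The equalities in \eqref{eq:moment} give
\[
d(f)=-\frac{0.005}{Nt}=-25.
\]
The event $\{x=x_1,\ c^-\ne1\}$ has probability $\frac1{2N}\big(1-\frac1N\big)$. On this event,
\[
\lsub(z,c,\Cs)\ge\frac{z\cdot(\mu_{c^-}-\mu_1)}{t}=\frac{0.2-0.17}{t}.
\]
The sub-class loss and the collision term are nonnegative everywhere.
Hence the right side of \eqref{eq:main} is at least
\[
\frac12\cdot\frac1{2N}\Big(1-\frac1N\Big)\frac{0.03}{t}-25
=37.5\cdot0.9995-25>12.4>\Lin(f).\qedhere
\]
\end{proof}

\end{document}
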